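\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{\bf Finite-gain $L^p$-stability of 1D wave equations with saturated and localized damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on $(0,1)$ with Dirichlet conditions, a damping term $a(x)\sigma(z_t+d)$ and an external load $f$. The coefficient $a\geq0$ is bounded and nonzero, and $\sigma$ is a Lipschitz saturation function of level one, possibly non-monotone. We prove that, starting from rest, the $L^q_tL^p_x$ norm of $(z_x,z_t)$ is at most a constant times that of $(d,f)$, whatever the size of the disturbance $d$. This holds for $p,q\in[1,\infty]$ such that $q<\infty$ or $p=\infty$, and for $|f|\leq\kappa<\kappa^*$, where $\kappa^*$ is the $L^1$ observability constant of $a$. It is the analogue for the string of the finite-gain theorem of Liu, Chitour and Sontag. For the other exponents, arbitrarily small disturbances can produce unbounded solutions, and we find their maximal growth rate. When $|\sigma|\leq1$, the threshold $\kappa^*$ is optimal as well.
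\end{abstract}

\section{Introduction}
This paper deals with the disturbed and damped string
\begin{equation}\label{prob}
\left\{
\begin{array}{ll}
z_{tt}-z_{xx}+a(x)\,\sigma\big(z_t+d(t,x)\big)=f(t,x) & \text{in }\R_+\times(0,1),\\
z(t,0)=z(t,1)=0 & \text{for }t\geq0,\\
z(0,\cdot)=z_0,\quad z_t(0,\cdot)=z_1 & \text{on }(0,1).
\end{array}\right.
\end{equation}
The coefficient $a\geq0$ localizes the actuator and $\sigma$ describes its saturation, the model case being $\sigma(s)=\max(-1,\min(s,1))$. The input $d$ is an error on the measured velocity, and $f$ is a load which may act outside the damping region. We write $Z=(z,z_t)$ for the state and $X_p=W^{1,p}_0(0,1)\times L^p(0,1)$.

When $d=f=0$, the study of \eqref{prob} in $X_p$ starts with the convex functionals of Haraux \cite{Haraux}. Chitour, Marx and Prieur \cite{CMP} used them to obtain semi-global exponential stability. Localized linear damping was treated for $1<p<\infty$ in \cite{KMJC,CN}. Kafnemer and Chitour \cite{KC} then proved, for the same exponents, the exponential decay of strong solutions under a monotone localized damping. Their argument bounds $z_t$ in $L^\infty$ and regards the equation as a linear one, so the constants depend on the size of the solution.

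With disturbances, the reference result is finite-dimensional. Liu, Chitour and Sontag \cite{LCS} proved that if $A$ is skew-symmetric and $(A,B)$ is controllable, then the solution of $\dot x=Ax-B\sigma(B^{T}x+d)$, $x(0)=0$, satisfies $\|x\|_{L^p}\leq C\|d\|_{L^p}$ for every $p\in[1,\infty]$. A small additive input is also allowed. Thus the gain is finite, as for a linear loop, although the available force is bounded.

Several works have sought an infinite-dimensional counterpart. Input-to-state stability (ISS) of abstract saturated systems is studied in \cite{MCP,JSV}, where a pointwise saturation leads to weaker conclusions or additional assumptions; see also \cite{Marx} for semi-uniform estimates. For two-dimensional waves, \cite{KMC} gives estimates of ISS type for strong solutions and regular, integrable disturbances, with constants depending on higher norms. For the string damped at the boundary, ISS in $X_p$ is studied in \cite{CMM}. To our knowledge, no finite-gain estimate was available for \eqref{prob}, even for $a\equiv1$ and $p=2$.

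We prove such an estimate and determine its range of validity. Let $\kappa^*$ be the best constant in the $L^1$ observability inequality, defined in \eqref{kstar}. Under Hypotheses $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ below, we obtain the following.
\begin{itemize}
\item If $|f|\leq\kappa<\kappa^*$, the gain from $(d,f)\in L^q_tL^p_x$ to $Z\in L^q_tX_p$ is finite whenever $q<\infty$ or $p=\infty$ (Theorem~\ref{main}). For such loads the system is also ISS in $X_\infty$ (Corollary~\ref{iss}).
\item If $q=\infty$ and $p<\infty$, the gain is infinite. In particular, a disturbance which stays arbitrarily small in $L^2(0,1)$ can drive the string from rest to unbounded energy. The maximal growth of $\|Z(t)\|_{X_p}$ is $(\log t)^{1/p}$ (Theorem~\ref{log}).
\item If $|\sigma|\leq1$, then $\kappa^*$ is the exact resonance threshold (Theorem~\ref{res}).
\end{itemize}
For $|\sigma|\leq1$, this decides finite-gain stability for all $(q,p,\kappa)$ except $(\infty,\infty,\kappa^*)$. The case $p=q=2$ is a Hilbertian statement, but no storage function defined on the whole energy space can prove it (Remark~\ref{storage}).

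The main step is an estimate in $X_1$. We apply a convex function to the difference of the Riemann invariants carried by two arbitrary characteristics, and we let the scale of this function grow backward in time at the speed allowed by the saturation. This controls large amplitudes. The linearization of \cite{CMP,KC} is then needed only for a truncation of the solution at a fixed level. Finally, we bound the solution along each characteristic by a maximal function and apply the Fefferman--Stein inequality \cite{FS}.

Section~\ref{statement} contains the hypotheses and the formulation along characteristics, and Section~\ref{wp} treats well-posedness. Finite-gain stability is proved in Section~\ref{gain}, and the optimality results in Section~\ref{opt}.

\section{Statement of the problem}\label{statement}
The following hypotheses are in force throughout.

\medskip\noindent
$\mathbf{(H_1)}$ $a\in L^\infty(0,1)$, $a\geq0$ and $\bar a:=\int_0^1a>0$.

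\medskip\noindent
$\mathbf{(H_2)}$ $\sigma:\R\to\R$ is bounded and globally Lipschitz, $s\sigma(s)>0$ for $s\neq0$, and
\[
\liminf_{s\to0}\frac{\sigma(s)}{s}>0,\qquad \liminf_{|s|\to\infty}|\sigma(s)|=1 .
\]
$\mathbf{(H_3)}$ $d$ and $f$ are real measurable functions, and $|f|\leq\kappa$ for a constant $\kappa\geq0$.

\medskip
The value $1$ in $\mathbf{(H_2)}$ is a normalization. Set $\gamma(s)=\min(|s|,1)$ and $\us(r)=\inf_{|s|\geq r}|\sigma(s)|$. The function $\us$ is non-decreasing and tends to $1$, and there are $b_1,b_2>0$ such that
\begin{equation}\label{sector}
b_1\gamma(s)\leq\us(|s|)\leq|\sigma(s)|\leq b_2\gamma(s).
\end{equation}
We denote by $\tau_M(s)=\max(-M,\min(s,M))$ the truncation at level $M$. The letters $c,C$ stand for positive constants depending only on $a,\sigma,\kappa,p,q$.

For $p<\infty$, the $p$-th energy and the norm of $X_p$ are
\[
E_p=\frac1p\int_0^1\big(|z_x+z_t|^p+|z_x-z_t|^p\big)dx,\qquad \|Z\|_{X_p}=\Big(\frac p2E_p\Big)^{1/p},
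\]
and $\|Z\|_{X_\infty}=\max_\pm\|z_x\pm z_t\|_\infty$. We write $\|d\|_{q,p}$ for the $L^q(\R_+)$ norm of $t\mapsto\|d(t)\|_{L^p}$, and $\|Z\|_{q,p}$ for that of $t\mapsto\|Z(t)\|_{X_p}$.

\begin{Definition}
A solution of \eqref{prob} is a function $z$ such that $Z\in C(\R_+;X_1)$, $Z(0)=(z_0,z_1)$, and the equation holds in the sense of distributions. The problem is \emph{finite-gain $(q,p,\kappa)$-stable} if there is $C$ such that
\[
\|Z\|_{q,p}\leq C\big(\|d\|_{q,p}+\|f\|_{q,p}\big)
\]
whenever $Z(0)=0$ and $d,f$ satisfy $\mathbf{(H_3)}$.
\end{Definition}

The threshold for the load is
\begin{equation}\label{kstar}
\kappa^*=\inf_v\ \frac{\int_0^2\int_0^1a(x)|v_t|\,dx\,dt}{\int_0^2\int_0^1|v_t|\,dx\,dt},
\end{equation}
where $v$ runs over the nonzero Dirichlet solutions of $v_{tt}=v_{xx}$ with data in $X_1$.

We now pass to Riemann invariants. Let $\T=\R/2\mathbb Z$. \emph{Integrals, measures $|S|$ and norms $\|\cdot\|_p$ on $\T$ refer to the Lebesgue measure normalized to mass one.} Extend $a$ to $\T$ as an even function, and $z,d,f$ as odd functions of $x$. Label the characteristics by $\theta\in\T$ and set
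\[
y(t,\theta)=(z_x+z_t)(t,\theta-t),\qquad (\hat a,\hat d,\hat f)(t,\theta)=(a,d,f)(t,\theta-t).
\]
Then $\|y(t)\|_p=\|Z(t)\|_{X_p}$, and $\hat d(t),\hat f(t)$ have the same $L^p$ norms as $d(t),f(t)$. At time $t$ the characteristic $\theta$ crosses the characteristic $2t-\theta$. For any function $g$ we put
\[
g^\sharp(t,\theta)=g(t,2t-\theta).
\]
This involution preserves the measure, and $w:=\frac12(y-y^\sharp)$ equals $z_t(t,\theta-t)$. Problem~\eqref{prob} becomes
\begin{equation}\label{ode}
\partial_ty=-\hat aF+\hat f,\qquad F=\pm\sigma\big(\pm(w+\hat d)\big)\quad\text{for }\pm(\theta-t)\in(0,1)\bmod 2 .
\end{equation}
The force $F$ has the sign of $w+\hat d$, and $\us(|w+\hat d|)\leq|F|\leq b_2\gamma(w+\hat d)$. Under $\sharp$, the function $\hat a$ is even, while $w,\hat d,\hat f,F$ are odd. Every $\sharp$-odd function is of the form $\hat d$.

Let $K(s)=\frac12\big(a(s/2)+a(1+s/2)\big)$, an even function on $\T$ with integral $\bar a$. If $g$ depends only on $\theta$ and $I$ is any interval of length $2$, a change of variables gives
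\begin{equation}\label{cross}
\frac12\int_Ig^\sharp(t,\theta)\,dt=\int_\T g,\qquad \frac12\int_I(\hat a\,g^\sharp)(t,\theta)\,dt=(K*g)(\theta).
\end{equation}
Free waves correspond to functions $y$ independent of $t$. Hence $\kappa^*$ is the best constant in
\begin{equation}\label{cheeger}
\kappa^*\iint|g(\theta)-g(\eta)|\leq\iint K(\theta-\eta)|g(\theta)-g(\eta)|,\qquad g\in L^1(\T).
\end{equation}
It is the Cheeger constant of the kernel $K$.

\begin{Lemma}\label{kernel}
$(i)$ Some convolution power of $K$ satisfies $K^{*n}\geq c$ on $\T$.

$(ii)$ Let $\Psi\geq0$ be even and non-decreasing on $\R_+$, with $\Psi(\lambda s)\leq\lambda^3\Psi(s)$ for $\lambda\geq1$. Then, with $C$ independent of $\Psi$ and of the measurable function $g$,
\[
\iint\Psi\big(g(\theta)-g(\eta)\big)\leq C\iint K(\theta-\eta)\Psi\big(g(\theta)-g(\eta)\big).
\]

$(iii)$ One has $0<\kappa^*\leq\bar a$ and
\[
\kappa^*=\inf_{0<|S|\leq1/2}\kappa_S,\qquad \kappa_S:=\frac1{|S|(1-|S|)}\iint_{S\times S^c}K(\theta-\eta).
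\]
\end{Lemma}

\begin{proof}
The function $K*K$ is continuous and positive at $0$, hence on an arc $(-r,r)$. Its $j$-th convolution power is continuous and positive on $(-jr,jr)$, which gives $(i)$. For $(ii)$, integrate
\[
\Psi\big(g(\theta_0)-g(\theta_n)\big)\leq n^3\sum_{i=1}^n\Psi\big(g(\theta_{i-1})-g(\theta_i)\big)
\]
against $\prod_iK(\theta_{i-1}-\theta_i)$ and use $(i)$. The choice $\Psi=|\cdot|$ shows that $\kappa^*>0$. The formula in $(iii)$ follows by writing $|r-s|=\int_\R|1_{r>\lambda}-1_{s>\lambda}|\,d\lambda$ in \eqref{cheeger}. Finally $\kappa_S\leq\bar a/(1-|S|)$, and we let $|S|\to0$.
\end{proof}

\begin{Remark}
If $a\equiv1$, then $\kappa^*=1$. If $a=1_{(0,\ell)}$ with $\ell\leq\frac12$, then $K$ is symmetric and non-increasing on $[0,1]$. By the rearrangement inequality on the circle \cite{BT}, arcs minimize $\kappa_S$ among sets of given measure $m$. For an arc, $\kappa_S=\int_0^\ell\min(x,m)\,dx/(m(1-m))$, and therefore $\kappa^*=2\ell^2$.
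\end{Remark}

\section{Well-posedness}\label{wp}
\begin{Proposition}\label{exist}
For every $(z_0,z_1)\in X_1$, Problem~\eqref{prob} has a unique solution. It satisfies
\begin{equation}\label{lip}
\int_\T y(t)=0,\qquad|\partial_ty|\leq C_0:=b_2\|a\|_\infty+\kappa .
\end{equation}
In particular, $Z(t)\in X_p$ for all $t$ if $Z(0)\in X_p$.
\end{Proposition}

\begin{proof}
As a function of $y\in L^1(\T)$, the right-hand side of \eqref{ode} is Lipschitz uniformly in $t$, measurable in $t$, and pointwise bounded by $C_0$. Picard iteration gives a unique global solution. The datum $y_0=y(0)$ has mean zero, and this persists because the right-hand side is $\sharp$-odd. Every solution of \eqref{prob} solves \eqref{ode}. Conversely, $z(t,x)=\frac12\int_{-x}^xy(t,t+s)\,ds$ solves \eqref{prob}.
\end{proof}

We always use the representative of $y$ which is Lipschitz in $t$, and we omit the words ``almost everywhere''.

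\section{Finite-gain stability}\label{gain}
A saturated damping needs a time of order $1+|r|$ to reduce an amplitude $r$. The following weight records this:
\[
\Lambda(r,t)=\min\Big(1,\frac{1+|r|}{1+t}\Big)^2,\qquad t\geq0 .
\]
It is non-increasing in $t$, it is at least $(1+t)^{-2}$, and
\begin{equation}\label{Lambda}
\int_0^\infty\Lambda(r,t)\,dt=1+2|r|,\qquad\Lambda(r,t)\leq(1+T-t)^2\Lambda(r,T)\quad(t\leq T).
\end{equation}

\begin{Theorem}\label{main}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ with $\kappa<\kappa^*$. Let $p,q\in[1,\infty]$, with $q<\infty$ or $p=\infty$. Then \eqref{prob} is finite-gain $(q,p,\kappa)$-stable. More generally, with $r_0=|z_0'|+|z_1|$, every solution satisfies
\[
\|Z\|_{q,p}\leq C\Big(\|d\|_{q,p}+\|f\|_{q,p}+\big\|r_0(x)\Lambda(r_0(x),t)\big\|_{q,p}\Big).
\]
\end{Theorem}

\begin{Corollary}\label{diag}
Under $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ with $\kappa<\kappa^*$, and for $1\leq p<\infty$,
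\[
\int_0^\infty E_p(t)\,dt\leq C\Big(E_p(0)+E_{p+1}(0)+\int_0^\infty\!\!\int_0^1\big(|d|^p+|f|^p\big)dx\,dt\Big).
\]
If $d=f=0$, the reverse inequality also holds, with another constant.
\end{Corollary}

\begin{Corollary}\label{iss}
Under $\mathbf{(H_1)}$--$\mathbf{(H_3)}$ with $\kappa<\kappa^*$, if $\rho_0=\|Z(0)\|_{X_\infty}$ is finite, then
\[
\|Z(t)\|_{X_\infty}\leq C\rho_0\,e^{-c(t-C\rho_0)_+}+C\big(\|d\|_{\infty,\infty}+\|f\|_{\infty,\infty}\big),\qquad t\geq0.
\]
\end{Corollary}

\begin{Remark}\label{storage}
The energy $E_{p+1}$ plays the role of the term $|x|^{p+1}$ in the Lyapunov function of \cite{LCS}. Here it also changes the function space. A storage function $W\geq0$ for the $L^2$ gain satisfies $\int_0^\infty E_2\,dt\leq W(Z(0))$ when $d=f=0$. By Corollary~\ref{diag}, it must be infinite on $X_2\setminus X_3$.
\end{Remark}

In the rest of this section $\kappa<\kappa^*$, and we set $h=|\hat d|+|\hat f|$. Note that $|\hat f|\leq C\gamma(h)$.

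\subsection{An auxiliary linear problem}
We first need a linear estimate in $L^1$. Its proof is Doeblin's classical argument. The underlying doubly stochastic structure of the damped string was exploited in \cite{AAD}.

\begin{Lemma}\label{linear}
Let $k=k^\sharp$ be measurable, with values between two positive constants. Let $U(T,t)$ be the evolution operator of $\partial_tu=-\hat ak(u-u^\sharp)$ in $L^1(\T)$, and let $\Pi u=u-\int_\T u$. Then
\[
\|\Pi U(T,t)u\|_1\leq Ce^{-c(T-t)}\|u\|_1,\qquad t\leq T,
\]
where $c,C$ depend only on $a$ and the bounds on $k$.
\end{Lemma}

\begin{proof}
Writing the equation as $\partial_tu+\hat aku=\hat aku^\sharp$ shows that $U$ preserves positivity. It also preserves constants and integrals, so it is a contraction of $L^1$ commuting with $\Pi$. A non-negative solution satisfies $u(t)\geq cu(t_0)$ on $I=[t_0,t_0+2]$. By \eqref{cross},
\[
u(t_0+2)\geq c\int_I\hat a\,u^\sharp\,dt\geq c\,K*u(t_0).
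\]
Lemma~\ref{kernel}$(i)$ then gives $U(t_0+2n,t_0)u\geq c\int_\T u$ for $u\geq0$. Apply this to the positive and negative parts of a function of mean zero. Its norm is reduced by a factor $1-c$ in time $2n$, and the lemma follows by iteration.
\end{proof}

\subsection{Estimate in $X_1$}
For $H\geq1$, define
\[
\varphi_H(s)=\sgn(s)\gamma(s/H)^2,\qquad\Phi_H(s)=\int_0^s\varphi_H,\qquad\Psi_H(s)=\gamma(s)\gamma(s/H)^2 .
\]
The function $\Phi_H$ is even, convex and Lipschitz, and $\Psi_H$ satisfies the assumptions of Lemma~\ref{kernel}$(ii)$. Our Lyapunov functionals are
\[
V_H(t)=\iint\Phi_H\big(y(t,\theta)-y(t,\eta)\big).
\]
The key lemma says that the dissipation over one period pays for a fixed increase of $H$.

\begin{Lemma}\label{key}
There are $c,C$ such that, for all $H\geq1$ and $t_0\geq0$,
\[
V_H(t_0+2)\leq V_{H+c}(t_0)+C\int_{t_0}^{t_0+2}\!\!\int_\T\Big(\Psi_H(\hat d)+H^{-2}|\hat f|\Big).
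\]
\end{Lemma}

\begin{proof}
We drop the index $H$ from $\varphi_H$ and $\Psi_H$. Let $I=[t_0,t_0+2]$, and let $\av{\cdot}$ be the average over $(t,\theta,\eta)\in I\times\T^2$. The functions $w,F,\hat a,\hat d,\hat f$ are evaluated at $(t,\theta)$, and $\sharp$ acts on $\theta$ only. Put
\[
s=y(t,\theta)-y(t,\eta),\qquad s_0=y(t_0,\theta)-y(t_0,\eta),\qquad\Delta=|\varphi(s)-\varphi(s^\sharp)|,
\]
so that $s-s^\sharp=2w$, and
\[
D=\av{\hat a\,\us(|w|/2)\Delta},\qquad Q=\av{\Psi(\hat d)+H^{-2}|\hat f|}.
\]
Since $\varphi$ is odd and $\partial_ty$ is $\sharp$-odd,
\[
V_H'=2\iint\varphi(s)\,\partial_ty(t,\theta)=\iint\big(\varphi(s)-\varphi(s^\sharp)\big)\partial_ty(t,\theta).
\]
Therefore
\begin{equation}\label{dV}
\tfrac12\big(V_H(t_0+2)-V_H(t_0)\big)\leq\av{-\hat a\sgn(w)F\Delta}+\av{|\hat f|\Delta}.
\end{equation}
We shall use the elementary bound
\begin{equation}\label{rel}
|\varphi(r)-\varphi(r')|\leq3\lambda|\varphi(r)|\qquad\text{if }|r-r'|\leq\lambda|r|,\quad\lambda\leq\tfrac12 .
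\end{equation}

\smallskip\noindent\textbf{Step 1: observability.} We claim that
\begin{equation}\label{obs}
\av{\Psi(s_0)}+\av{\Psi(s)}\leq C(D+Q).
\end{equation}
Let $v=\tau_{H/2}(s)$ and $v_0=\tau_{H/2}(s_0)$. We have $\varphi=H^{-2}\tau_H|\tau_H|$ and $\big|r|r|-r'|r'|\big|\geq\frac12(r-r')^2$. Hence
\[
2H^2\Delta\geq|\tau_H(s)-\tau_H(s^\sharp)|^2 .
\]
The difference on the right is at least $|v-v^\sharp|$. If $|s|\leq H/2$, it is also at least $\min(2|w|,H/2)\geq\gamma(w)/2$. Since $|v-v^\sharp|\leq2|w|$, it follows that
\begin{equation}\label{two}
\Psi(v-v^\sharp)\leq4\gamma(w)\Delta,\qquad H^{-2}\gamma(w)^3\,1_{|s|\leq H/2}\leq8\gamma(w)\Delta .
\end{equation}
Moreover $\av{\hat a\gamma(w)\Delta}\leq CD$ by \eqref{sector}.

Let $\omega(\theta,\eta)=\sup_{t\in I}|v-v_0|$. We have
\[
|\partial_tv|\leq1_{|s|\leq H/2}\big(|\partial_ty(t,\theta)|+|\partial_ty(t,\eta)|\big),\qquad
|\partial_ty|^3\leq C\big(\hat a\gamma(w)^3+\gamma(\hat d)^3+|\hat f|\big),
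\]
and $H^{-2}\gamma(r)^3\leq\Psi(r)\leq H^{-2}|r|^3$. H\"older's inequality in time, the symmetry between $\theta$ and $\eta$, and the second inequality in \eqref{two} give
\begin{equation}\label{omega}
\av{\Psi(\omega)}\leq CH^{-2}\av{1_{|s|\leq H/2}|\partial_ty(t,\theta)|^3}\leq C(D+Q).
\end{equation}
As $|v_0-v_0^\sharp|\leq|v-v^\sharp|+\omega+\omega^\sharp$, the first inequality in \eqref{two} now yields
\[
\big\langle\hat a\,\Psi(v_0-v_0^\sharp)\big\rangle\leq C(D+Q).
\]
By \eqref{cross} and Lemma~\ref{kernel}$(ii)$, applied for each fixed $\eta$,
\[
\iiint\Psi\big(v_0(\theta,\eta)-v_0(\theta',\eta)\big)\leq C(D+Q).
\]
Given three labels, call $\eta$ one at which $y(t_0)$ takes the middle value, and call the others $\theta,\theta'$. Since $\tau_{H/2}$ is subadditive on $\R_+$, the quantity $|v_0(\theta,\eta)-v_0(\theta',\eta)|$ dominates $|v_0|$ at every pair of these labels. Thus $\av{\Psi(v_0)}$ is at most three times the triple integral. Finally, $\Psi\leq8\,\Psi\circ\tau_{H/2}$ and $|v|\leq|v_0|+\omega$. Together with \eqref{omega}, this proves \eqref{obs}.

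\smallskip\noindent\textbf{Step 2: the disturbance.} Let $R\geq8$, to be fixed at the end. The constants $C$ in Steps 2 and 3 do not depend on $R$. Where $|\hat d|\leq|w|/2$, we have $\sgn(w)F\geq\us(|w|/2)$. Elsewhere,
\[
|F|+\us(|w|/2)\leq C\gamma(\hat d),\qquad|s-s^\sharp|\leq4|\hat d| .
\]
In this second region, if $|s|\geq R|\hat d|$, then $\gamma(\hat d)\Delta\leq12R^{-1}\Psi(s)$ by \eqref{rel}. Otherwise $|s|,|s^\sharp|\leq2R|\hat d|$, and $\gamma(\hat d)\Delta\leq8R^2\Psi(\hat d)$. Consequently
\begin{equation}\label{dist}
\av{-\hat a\sgn(w)F\Delta}\leq-D+CR^{-1}\av{\Psi(s)}+CR^2Q .
\end{equation}

\smallskip\noindent\textbf{Step 3: the load.} Since $\kappa<\kappa^*$, there are $\beta\in(0,1)$ and $L\geq1$ such that
\[
\kappa\leq(1-\beta)\us(L)\kappa^* .
\]
Split $\varphi$ into the non-decreasing functions $\varphi^-=\varphi\circ\tau_R$ and $\varphi^+=\varphi-\varphi^-$. Accordingly $\Delta=\Delta^-+\Delta^+$. As $|\varphi^-|\leq R^2H^{-2}$, we have $\langle|\hat f|\Delta^-\rangle\leq2R^2Q$.

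Let $B=4\max(C_0,L)$ and $R\geq4B$. Then
\begin{equation}\label{plus}
|\varphi^+(r)-\varphi^+(r')|\leq6BR^{-1}\Psi(r)\qquad\text{if }|r-r'|\leq B .
\end{equation}
Indeed, the left-hand side vanishes if $|r|\leq R/2$. Otherwise $\Psi(r)=|\varphi(r)|$ and \eqref{rel} applies, because the increments of $\varphi^+$ are bounded by those of $\varphi$.

Put $\Delta_0^+=|\varphi^+(s_0)-\varphi^+(s_0^\sharp)|$. By \eqref{lip}, $|s-s_0|\leq B$, so \eqref{plus} gives
\[
\av{|\Delta^+-\Delta_0^+|}\leq CR^{-1}\av{\Psi(s)} .
\]
By \eqref{cross} and \eqref{cheeger}, applied for each fixed $\eta$, we have $\kappa^*\av{\Delta_0^+}\leq\av{\hat a\Delta_0^+}$. Hence
\[
\kappa\av{\Delta^+}\leq(1-\beta)\us(L)\av{\hat a\Delta^+}+CR^{-1}\av{\Psi(s)} .
\]
Where $|w|\geq2L$, we bound $\us(L)$ by $\us(|w|/2)$. Where $|w|<2L$, we have $\Delta^+\leq CR^{-1}\Psi(s)$ by \eqref{plus}. We obtain
\begin{equation}\label{load}
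\av{|\hat f|\Delta}\leq(1-\beta)D+CR^{-1}\av{\Psi(s)}+2R^2Q .
\end{equation}

\smallskip\noindent\textbf{Step 4: change of scale.} By \eqref{dist} and \eqref{load}, the right-hand side of \eqref{dV} is at most $-\beta D+CR^{-1}\av{\Psi(s)}+CR^2Q$. Use \eqref{obs} and fix $R$ large, independently of $H$. This gives
\[
V_H(t_0+2)\leq\iint(\Phi_H-c\Psi_H)(s_0)+CQ .
\]
A direct computation shows that $-\partial_H\Phi_H(r)=\frac23\gamma(r/H)^3$. This is non-increasing in $H$ and at most $\Psi_H(r)$. Hence $\Phi_H-c\Psi_H\leq\Phi_{H+c}$, which ends the proof.
\end{proof}

\begin{Proposition}\label{L1}
For every $T\geq0$, one has $\|y(T)\|_1\leq CG(T)$, where
\[
G(T)=\int_\T|y_0|\Lambda(y_0,T)+\int_0^T\!\!\int_\T\gamma(h)\,\Lambda(h,T-t)\,d\theta\,dt .
\]
\end{Proposition}

\begin{proof}
By \eqref{Lambda},
\begin{equation}\label{slow}
G(t)\leq(1+T-t)^2G(T)\qquad(t\leq T).
\end{equation}
Apply Lemma~\ref{key} on $[2n-2j-2,2n-2j]$ with $H=1+cj$, for $j=0,\dots,n-1$. On this interval $H$ is comparable to $1+2n-t$, so the integrand in the lemma is at most $C\gamma(h)\Lambda(h,2n-t)$. Also
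\[
V_{1+cn}(0)\leq C\int_\T\Phi_{1+cn}(y_0)\leq C\int_\T|y_0|\Lambda(y_0,2n).
\]
Chaining these inequalities gives $V_1(2n)\leq CG(2n)$.

Since $y$ has mean zero, Jensen's inequality gives $V_1\geq\int_\T\Phi_1(y)\geq\int_\T(|y|-1)_+$. Let $M=2C_0+2$. Comparing $t$ with the preceding even integer, by means of \eqref{lip} and \eqref{slow}, we get
\[
\int_\T\big(|y(t)|-M+1\big)_+\leq CG(t),\qquad t\geq0 .
\]
With $\tilde y=\tau_M(y)$, this implies
\begin{equation}\label{high}
\|y(t)-\tilde y(t)\|_1+\big|\{|y(t)|\geq M\}\big|\leq CG(t).
\end{equation}

Define $\tilde F$ as in \eqref{ode}, with $\frac12(\tilde y-\tilde y^\sharp)$ in place of $w+\hat d$. Since $|\tilde y|\leq M$, we can write $\tilde F=k(\tilde y-\tilde y^\sharp)$ with $k=k^\sharp$ and $c\leq k\leq C$. As $\sigma$ is bounded and Lipschitz,
\[
\partial_t\tilde y=-\hat ak(\tilde y-\tilde y^\sharp)+\zeta,\qquad|\zeta|\leq C\big(\gamma(h)+1_{|y|\geq M}+1_{|y^\sharp|\geq M}\big).
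\]
Lemma~\ref{linear}, Duhamel's formula, \eqref{high} and \eqref{slow} yield
\[
\|\Pi\tilde y(T)\|_1\leq Ce^{-cT}\|y_0\|_1+C\int_0^Te^{-c(T-t)}\big(\|\gamma(h(t))\|_1+G(t)\big)dt\leq CG(T).
\]
We conclude by \eqref{high} and the identity $y=\Pi\tilde y+\Pi(y-\tilde y)$.
\end{proof}

\subsection{Estimate along one characteristic}
For fixed $\theta$, we regard \eqref{ode} as a scalar equation whose input has size $u=|y^\sharp|+h$. For $j,n\geq1$, set
\[
I_j=[2j-2,2j],\qquad u_j(\theta)=\int_{I_j}u\,dt,\qquad m_n(\theta)=\max_{0\leq i<n}\Big(\frac1{n-i}\sum_{j=i+1}^nu_j^{1/2}\Big)^2 .
\]
The square roots will allow us to reach $p=1$ and $q=1$. The definition implies
\begin{equation}\label{mslow}
u_j\leq m_j\leq(1+n-j)^2m_n\qquad(j\leq n).
\end{equation}
Apply \eqref{cross} to $g=\sup_{I_j}|y|$, which is at most $\int_{I_j}(|y|+|\partial_ty|)\,dt$. Since $\|\partial_ty\|_1\leq C(\|y\|_1+\|h\|_1)$, we obtain
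\begin{equation}\label{uj}
\|u_j\|_p\leq C\int_{I_j}\big(\|y(t)\|_1+\|h(t)\|_p\big)dt,\qquad1\leq p\leq\infty .
\end{equation}
Thus a characteristic feels the others only through $\|y\|_1$.

\begin{Proposition}\label{point}
For $t\in I_n$, one has $|y(t,\theta)|\leq Cm_n(\theta)+C|y_0(\theta)|\Lambda(y_0(\theta),t)$.
\end{Proposition}

\begin{proof}
Fix $\theta$ with $m_n(\theta)<\infty$, and omit it from the notation. As $\kappa<\bar a$, there is $R\geq1$ such that $2\nu:=\bar a\,\us(R/4)-\kappa>0$. Let $B=R+Am_n$, where $A\geq1$ will be a large constant.

Suppose that $t>0$ and $|y(t)|>B$. Let $t_1\geq0$ be minimal such that $|y|>B$ on $(t_1,t]$. Then $t_1=0$ or $|y(t_1)|=B$. At the times of this interval where $u\leq B/4$, the number $w+\hat d$ has the sign of $y$ and modulus at least $R/4$. At those times,
\[
\partial_t|y|\leq-\hat a\,\us(R/4)+\kappa .
\]
If $t_1\in[2i,2i+2)$, the remaining times have Lebesgue measure at most
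\[
\sum_{j=i+1}^n\min\Big(2,\frac{4u_j}B\Big)\leq\sum_{j=i+1}^n\Big(\frac{8u_j}B\Big)^{1/2}\leq\Big(\frac8A\Big)^{1/2}(n-i)\leq CA^{-1/2}(1+t-t_1).
\]
There we use \eqref{lip}. Since $\int_{t_1}^t\hat a\geq\bar a(t-t_1-2)$, we get, for $A$ large enough,
\[
|y(t)|\leq|y(t_1)|-\nu(t-t_1)+C .
\]
Hence there is a constant $R'$ such that, in all cases,
\begin{equation}\label{large}
\big(|y(t)|-R'\big)_+\leq Am_n+(|y_0|-\nu t)_+\leq Am_n+C|y_0|\Lambda(y_0,t),\qquad t\in I_n .
\end{equation}

Now let $\xi=\min(|y|,R'+1)$. The force $F$ differs by at most $Cu$ from its value with $y/2$ in place of $w+\hat d$. Where $|y|<R'+1$, \eqref{sector} therefore gives $\xi'\leq-c\hat a\xi+Cu$. Elsewhere $\xi'=0$ and $|y|-R'\geq1$. In both cases,
\[
\xi'\leq-c\hat a\xi+Cu+C(|y|-R')_+ ,
\]
and so
\[
\xi(t)\leq Ce^{-ct}|y_0|+C\int_0^te^{-c(t-t')}\big(u+(|y|-R')_+\big)(t')\,dt' .
\]
Insert \eqref{large}. The exponential absorbs the polynomial factors in \eqref{Lambda} and \eqref{mslow}, which gives the required bound for $\xi$. Finally $|y|\leq\xi+(|y|-R')_+$.
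\end{proof}

\subsection{Stability of the nonlinear problem}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator on $\R$, which is bounded on $L^s$ for $1<s\leq\infty$. Fefferman and Stein \cite{FS} proved that, for $1<r,s<\infty$,
\[
\Big\|\Big(\sum_k(\mathcal Mg_k)^r\Big)^{1/r}\Big\|_{L^s(\R)}\leq C_{r,s}\Big\|\Big(\sum_k|g_k|^r\Big)^{1/r}\Big\|_{L^s(\R)} .
\]
By approximation with step functions, $\ell^r$ may be replaced by $L^r(\T)$. For $r=\infty$ and $1<s\leq\infty$, the same inequality follows from the scalar one.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $J=\|h\|_{q,p}+\big\||y_0|\Lambda(y_0,t)\big\|_{q,p}$. Since $r_0=\max_\pm|z_0'\pm z_1|$, it suffices to prove that $\|y\|_{q,p}\leq CJ$. We first show that
\begin{equation}\label{Gq}
\|G\|_{L^q(\R_+)}\leq CJ .
\end{equation}
This is clear for the first term of $G$. Call the second term $G_2$. For fixed $r\geq0$, the kernel $t\mapsto\gamma(r)\Lambda(r,t)$ is non-increasing, and its integral is at most $3r$ by \eqref{Lambda}. For every $g\geq0$, Fubini's theorem therefore gives
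\[
\int_0^\infty g(T)G_2(T)\,dT\leq C\int_0^\infty\|h(t)\|_1\,\mathcal Mg(t)\,dt .
\]
If $q<\infty$, its conjugate exponent exceeds $1$, and \eqref{Gq} follows by duality. If $q=p=\infty$, then $G_2\leq3\|h\|_{\infty,\infty}$, because the kernel is non-decreasing in $r$.

By Proposition~\ref{L1}, \eqref{uj} and \eqref{Gq}, the sequence $(\|u_j\|_p)_j$ has $\ell^q$ norm at most $CJ$. Apply the maximal inequality, with $r=2p$ and $s=2q$, to the function equal to $u_j(\theta)^{1/2}$ on $I_j$ and to zero for $t<0$. It shows that $(\|m_n\|_p)_n$ also has $\ell^q$ norm at most $CJ$. Proposition~\ref{point} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{diag}]
Take $q=p$ in Theorem~\ref{main}, and use $\Lambda^p\leq\Lambda$ and \eqref{Lambda}. For the converse, the bound $|y(t)|\geq(|y_0|-C_0t)_+$ gives $\int_0^\infty E_p\geq cE_{p+1}(0)$. We may then assume $y_0\in L^p$. If $d=f=0$, we have $\|\partial_ty\|_p\leq C\|y\|_p$, so that $E_p(t)\geq e^{-Ct}E_p(0)$.
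\end{proof}

\begin{proof}[Proof of Corollary~\ref{iss}]
Let $\mu=\|h\|_{\infty,\infty}$. Proposition~\ref{L1} and \eqref{uj} give $u_j\leq C\mu+C\rho_0\int_{I_j}\Lambda(\rho_0,t)\,dt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
m_n\leq\max_{0\leq i<n}\frac1{n-i}\sum_{j=i+1}^nu_j .
\end{equation}
Since $\Lambda$ is non-increasing in $t$, Proposition~\ref{point} and \eqref{Lambda} yield
\[
\|y(t)\|_\infty\leq C_1\rho_0\min\Big(1,\frac{1+\rho_0}{1+t}\Big)+C_1\mu .
\]
This proves the corollary if $\rho_0\leq4C_1\mu$, and in general for $t\leq4C_1(1+2\rho_0)$.

The estimate can be restarted at any time. If $\|y(t_0)\|_\infty\leq\rho$ and $\rho\geq4C_1\mu$, it gives $\|y(t)\|_\infty\leq\rho/2$ for all $t\geq t_0+4C_1(1+\rho)$. When $\rho_0>4C_1\mu$, apply this with $\rho=\rho_0,\rho_0/2,\dots$ as long as $\rho\geq4C_1\mu$. For every $j\geq1$ we get
\[
\|y(t)\|_\infty\leq\max(2^{-j}\rho_0,4C_1\mu)\qquad\text{for }t\geq4C_1(j+2\rho_0),
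\]
which completes the proof.
\end{proof}

\section{Optimality}\label{opt}
\subsection{Case $q=\infty$ and $p<\infty$}
\begin{Theorem}\label{log}
Assume $\mathbf{(H_1)}$--$\mathbf{(H_3)}$. Let $1\leq p<\infty$ and $Z(0)=0$.

$(i)$ If $\kappa<\kappa^*$, then
\[
\|Z(t)\|_{X_p}\leq C\big(\log(2+t)\big)^{1/p}\big(\|d\|_{\infty,p}+\|f\|_{\infty,p}\big).
\]

$(ii)$ Let $f=0$. There is $c>0$ such that, for every $\varepsilon>0$, some $d$ with $\|d\|_{\infty,p}\leq\varepsilon$ gives
\[
\limsup_{t\to\infty}\ (\log t)^{-1/p}\|Z(t)\|_{X_p}\geq c\,\varepsilon .
\]
In particular, \eqref{prob} is not finite-gain $(\infty,p,\kappa)$-stable for any $\kappa\geq0$.
\end{Theorem}

\begin{proof}
$(i)$ Let $\mu=\|h\|_{\infty,p}$. For $p=1$, use Proposition~\ref{L1} and $\gamma(r)\Lambda(r,t)\leq2r/(1+t)$. For $p>1$, use instead
\[
\gamma(r)\Lambda(r,t)\leq\frac{4r}{(1+t)^2}+4\gamma\Big(\frac r{1+t}\Big)^2 .
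\]
It gives
\[
G(T)\leq4\mu+4\int_0^\infty\gamma\Big(\frac\mu{1+t}\Big)^{\min(p,2)}dt\leq C\mu ,
\]
so $\|u_j\|_p\leq C\mu$ by Proposition~\ref{L1} and \eqref{uj}. Set $u_j=0$ for $j\leq0$. Up to a factor $2$, the maximum in \eqref{CS} may be taken over averages of dyadic length less than $2n$. There are at most $C\log(2n)$ of these, and each has $L^p$ norm at most $C\mu$. Hence $\|m_n\|_p^p\leq C\mu^p\log(2n)$, and Proposition~\ref{point} applies.

\smallskip
$(ii)$ We excite thin sets of characteristics one after the other, to geometrically decreasing heights. The later ones are excited before the earlier ones have had time to decay.

Take $\kappa=0$ and $A=C_0+2$, and let $\lambda$ be a large even integer depending only on $a,\sigma$. Suppose that $d$ has been defined up to a time $T_0$. For large $n$, we extend it up to $T=T_0+\lambda^{2n}$ so that
\begin{equation}\label{goal}
\max_{[T_0,T]}\|y(t)\|_p\geq c\,\varepsilon\,n^{1/p}.
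\end{equation}
Since $\log T\leq Cn$ for large $n$, repeating this construction proves $(ii)$.

Let $t_j=T-\lambda^j$, and consider successively $j=2n,2n-1,\dots,n+1$. If $\|y(t_j)\|_p\geq\varepsilon n$, then \eqref{goal} holds and we set $d=0$ on $[t_j,T]$. Otherwise the set $N_j=\{|y(t_j)|>\lambda^{j-1}\}$ has measure at most $\varepsilon n\lambda^{-n}$. For large $n$, we can then choose $S_j\subset\T\setminus N_j$, disjoint from the sets $S_i$ already chosen, with
\[
|S_j|=\big(\varepsilon/(2A\lambda^j)\big)^p .
\]
On $[t_j,t_{j-1})$ set $\hat d=-A\lambda^j(1_{S_j}-1_{S_j}^\sharp)$. This function is $\sharp$-odd and $\|\hat d(t)\|_p\leq\varepsilon$. On $[t_n,T]$ set $d=0$.

Let $\theta\in S_j$ and $t\in[t_j,t_{j-1})$. If $2t-\theta\notin S_j\cup N_j$, then $|w|\leq(1+C_0)\lambda^j$ by \eqref{lip}. Hence $w+\hat d\leq-1$ and $\partial_ty\geq b_1\hat a$. By \eqref{cross}, the other times occupy a proportion $|S_j\cup N_j|$ of the interval, which tends to $0$ as $n\to\infty$, uniformly in $j$. For large $n$, the mean of $\partial_ty$ over the interval is therefore at least $b_1\bar a/2$. Using \eqref{lip} on $[t_{j-1},T]$, we find
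\[
y(T,\theta)\geq-\lambda^{j-1}+\frac{b_1\bar a}2(\lambda^j-\lambda^{j-1})-C_0\lambda^{j-1}\geq\frac{b_1\bar a}4\lambda^j ,
\]
provided $\lambda$ is large enough. Each of the $n$ disjoint sets $S_j$ thus contributes at least $(b_1\bar a\varepsilon/(8A))^p$ to $\|y(T)\|_p^p$. This proves \eqref{goal}.
\end{proof}

\subsection{Case $\kappa\geq\kappa^*$}
\begin{Theorem}\label{res}
Assume $\mathbf{(H_1)}$, $\mathbf{(H_2)}$ and $|\sigma|\leq1$.

$(i)$ If $\kappa>\kappa^*$, there is a load $f$, $2$-periodic in time and with $|f|\leq\kappa$, for which every solution satisfies $\liminf_{t\to\infty}t^{-1}\|Z(t)\|_{X_1}>0$. In particular, \eqref{prob} is not finite-gain $(\infty,\infty,\kappa)$-stable.

$(ii)$ If $\kappa\geq\kappa^*$, then \eqref{prob} is not finite-gain $(q,p,\kappa)$-stable for any $q\in[1,\infty)$ and $p\in[1,\infty]$.
\end{Theorem}

\begin{proof}
For $0<|S|\leq\frac12$, let $\chi=1_S-1_S^\sharp$ and $Y(t)=\int_Sy(t)$. Then
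\[
Y'=\frac12\int_\T\chi\,(\hat f-\hat aF).
\]
By \eqref{cross}, the means of $\frac12\int_\T|\chi|$ and $\frac12\int_\T\hat a|\chi|$ over a period are $|S|(1-|S|)$ and $\kappa_S|S|(1-|S|)$. Since $|F|\leq1$, the load $\hat f=\kappa\chi$ gives
\begin{equation}\label{Y}
Y(t+2)-Y(t)\geq2(\kappa-\kappa_S)|S|(1-|S|).
\end{equation}
If $\kappa>\kappa^*$, Lemma~\ref{kernel}$(iii)$ provides $S$ with $\kappa_S<\kappa$, and $(i)$ follows.

For $(ii)$ it suffices to treat $\kappa=\kappa^*$. Given a large $n$, choose $S$ with $\kappa_S\leq\kappa^*+1/n$, and start from rest. On $[0,2n]$ take $f=0$ and $\hat d=-(2nC_0+1)\chi$. There $|w|\leq2nC_0$, so $-\chi F\geq b_1|\chi|$. Hence $Y(2n)\geq c_1n|S|$ with $c_1=b_1\kappa^*$.

Next take $d=0$ and $\hat f=\kappa^*\chi$ during a time $c_1n^2/2$, and $d=f=0$ afterwards. By \eqref{Y} and \eqref{lip}, $Y\geq c_1n|S|/4$ throughout this second phase. By H\"older's inequality, $\|y(t)\|_p\geq c_1n|S|^{1/p}/4$ there. Consequently
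\[
\|Z\|_{q,p}\geq c\,n^{1+2/q}|S|^{1/p},\qquad\|d\|_{q,p}+\|f\|_{q,p}\leq C\big(n^{1+1/q}+n^{2/q}\big)|S|^{1/p}.
\]
The quotient tends to infinity with $n$.
\end{proof}

\end{document}
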